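\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{bbm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{Auto-calibration and correct specification\\ under all proper scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
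\maketitle

\begin{abstract}
We ask when a distributional regression model for a real-valued outcome has a parameter that is optimal under all proper scoring rules. For any model with an intercept, this holds if and only if the parameter gives an auto-calibrated forecast of which all other forecasts in the model are garblings. For the homoscedastic Gaussian linear model, it holds if and only if the model is correctly specified, with no assumption on the distribution of the data. The same equivalence is true for homoscedastic linear models with bounded covariates and an error distribution whose moment generating function is finite everywhere. Among log-concave error distributions, this tail condition is also necessary. In particular, the equivalence fails for logistic and Laplace errors.
\end{abstract}

\section{Introduction}

A probabilistic forecast $F$ for an outcome $Y \in \R$ can be taken at face value if it is \emph{auto-calibrated}, that is,
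\[
\cL(Y \mid F) = F \quad \text{almost surely}
\]
\citep{Tsyplakov2013}. This is the strongest of the usual notions of calibration \citep{GneitingResin2023,ResinYangGneiting2026}. Now let $X$ be a covariate, let $F(x;\beta)$, $\beta \in \Theta$, be a model for the conditional distribution of $Y$ given $X = x$, and write $F_\beta = F(X;\beta)$. The model is \emph{correctly specified} at $\beta^*$ if
\begin{equation}\label{eq:correct}
\cL(Y \mid X) = F_{\beta^*} \quad \text{almost surely.}
\end{equation}
In this case $F_{\beta^*}$ is auto-calibrated. The converse is far from true, since an auto-calibrated forecast may discard any part of the information in $X$.

The parameter is commonly estimated by minimizing the average of a proper scoring rule $S$ \citep{GneitingRaftery2007}. The target of such an estimator is a minimizer of
\begin{equation}\label{eq:risk}
\beta \mapsto \E S(F_\beta,Y).
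\end{equation}
Under \eqref{eq:correct}, $\beta^*$ minimizes \eqref{eq:risk} for every $S$. Otherwise, the minimizer typically moves with $S$ \citep{Patton2020}. It is natural to ask whether it has to move: if all scoring rules agree on the best parameter, must the model be correct?

\citet[Section 3]{MuhlemannZiegel2025} raise this question for models of a single functional, such as the mean, and its consistent loss functions. They observe that the answer is negative in general, because the model may be too small to use the relevant part of $X$. They prove instead that, in a model with an intercept, a parameter that is optimal under all consistent losses is calibrated for the functional.

In this paper, we study the question for models of the whole conditional distribution. We first characterize the parameters that minimize \eqref{eq:risk} for all $S$ in an arbitrary model with an intercept. The forecast $F_{\beta^*}$ has to be auto-calibrated, and it has to be possible to simulate each $F_\beta$ from $F_{\beta^*}$ so that its joint distribution with $Y$ is preserved (Theorem \ref{thm:char}).

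We then show that the answer is positive for important linear models. Consider
\begin{equation}\label{eq:gauss}
F(x;\beta) = \mathcal{N}(a + b^\top x,\sigma^2), \quad \beta = (a,b,\sigma) \in \R \times \R^p \times (0,\infty).
\end{equation}
Each forecast in this model depends on $X$ only through one linear combination, and a scoring rule has no other access to $X$. Nevertheless, for every distribution of $(X,Y)$, a parameter is optimal under all proper scoring rules if and only if \eqref{eq:correct} holds (Theorem \ref{thm:gauss}). The proof uses the uncertainty principle of \citet{Hardy1933}. If the covariates are bounded, the normal distribution can be replaced by any error distribution with an everywhere finite moment generating function, and heteroscedasticity is allowed if the errors have unbounded support (Theorem \ref{thm:light}). For log-concave errors, this tail condition is sharp (Corollary \ref{cor:logconcave}). Thus, whether agreement of all scoring rules certifies a linear model depends on the tails of its error distribution.

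Several earlier results derive calibration from the absence of a profitable post-processing; see \citet{BlasiokGopalanETAL2023} and \citet{GopalanStavropoulosETAL2025} for binary outcomes. The ranking of calibrated forecasts by their information content goes back to \citet{Blackwell1953} and \citet{DeGrootFienberg1983}; see also \citet{Brocker2009} and \citet{KrugerZiegel2021}. The easy direction of Theorem \ref{thm:char} belongs to this theory. The other direction needs a further argument, because the forecasts of a model are scored as they stand, and beating a miscalibrated forecast says little about the information it carries. \citet{BujaBrownETAL2019} define well-specification through invariance of a parameter under reweighting of the covariates. In our setting, the distribution of the covariates is fixed and only the score varies.

Section \ref{sec:def} contains the definitions. General models are treated in Section \ref{sec:auto} and linear models in Section \ref{sec:linear}. Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:discussion} discusses the scope of the results.

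\section{Proper scoring rules and garblings}\label{sec:def}

Let $\cP$ be the set of Borel probability measures on $\R$ with the topology of weak convergence. For $P \in \cP$, we write $P(v) = \int v \diff P$, we denote the characteristic function by $\hat P$, and we define the shift $\tau_a P$ by $\tau_aP(v) = P(v(\cdot + a))$. A \emph{forecast} is a random element of $\cP$. All functions are assumed to be measurable.

A \emph{scoring rule} is a function $S:\cP \times \R \to \R$. We only consider bounded scoring rules, so that no moment conditions are needed; Remark \ref{rem:class} explains why this is no restriction. With $\bar S(P',P) = \int S(P',y) \diff P(y)$, the rule is \emph{proper} if $\bar S(P,P) \le \bar S(P',P)$ for all $P,P' \in \cP$.

\begin{example}\label{ex:scores}
We use three families of proper scoring rules.
\begin{enumerate}
\item[(a)] For bounded functions $w_1,\dots,w_n$, let $i(P)$ be the smallest index that minimizes $P(w_i)$, and put $S(P,y) = w_{i(P)}(y)$.
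\item[(b)] For a bounded function $u$ and a smooth convex function $\phi$, put $S(P,y) = L_\phi(P(u),u(y))$, where $L_\phi(z,y) = \phi(y) - \phi(z) - \phi'(z)(y-z)$ is a Bregman loss.
\item[(c)] For $t \in \R$ and a finite measure $H$ on $\R$, put
\begin{equation}\label{eq:fourier}
S_t(P,y) = |\hat P(t) - e^{ity}|^2, \qquad S_H(P,y) = \int S_t(P,y) \diff H(t).
\end{equation}
By Bochner's theorem, the mixtures $S_H$ are the kernel scores of continuous, translation invariant, positive definite kernels \citep[Section 5]{GneitingRaftery2007}.
\end{enumerate}
\end{example}

We write $S^\circ$ for $S_H$ when $H$ is the standard normal distribution. Then
\begin{equation}\label{eq:metric}
\bar S^\circ(P',P) - \bar S^\circ(P,P) = \int |\hat P' - \hat P|^2 \diff H =: D(P',P)^2,
\end{equation}
and $D$ is a metric that is continuous on $\cP \times \cP$.

The following notion is due to \citet{Blackwell1953}.

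\begin{definition}
Let $A$ and $B$ be random elements of Polish spaces. We call $B$ a \emph{garbling} of $A$ if, possibly on an enlarged probability space, there is a $B'$ that is conditionally independent of $Y$ given $A$ and satisfies $(B',Y) \eqd (B,Y)$.
\end{definition}

Any function of a garbling of $A$ is again a garbling of $A$. If a forecast $F$ is auto-calibrated and a forecast $G$ is a garbling of $F$, then $\cL(Y \mid F,G') = F$. Hence, for every proper scoring rule,
\begin{equation}\label{eq:easy}
\E S(G,Y) = \E S(G',Y) = \E \bar S(G',F) \ge \E \bar S(F,F) = \E S(F,Y).
\end{equation}

\section{Auto-calibrated models}\label{sec:auto}

In this section, the covariate space and the parameter set $\Theta$ are arbitrary.

\begin{definition}
A forecast $F$ \emph{dominates} a forecast $G$ if $\E S(F,Y) \le \E S(G,Y)$ for all proper scoring rules $S$. A parameter $\beta^*$ is \emph{uniformly optimal} if $F_{\beta^*}$ dominates $F_\beta$ for all $\beta \in \Theta$.
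\end{definition}

We say that the model has an intercept if it satisfies the following assumption. \citet[Assumption 1]{MuhlemannZiegel2025} require the analogous property for small $a$, which gives all $a$ by iteration.

\begin{assumption}\label{assu:shift}
For all $\beta \in \Theta$ and $a \in \R$, there is a $\beta' \in \Theta$ with $F(\cdot\,;\beta') = \tau_a F(\cdot\,;\beta)$.
\end{assumption}

\begin{theorem}\label{thm:char}
Under Assumption \ref{assu:shift}, a parameter $\beta^*$ is uniformly optimal if and only if $F_{\beta^*}$ is auto-calibrated and $F_\beta$ is a garbling of $F_{\beta^*}$ for every $\beta \in \Theta$.
\end{theorem}

\begin{corollary}\label{cor:separate}
Let Assumption \ref{assu:shift} hold and let $\beta^*$ be uniformly optimal. If $\cL(Y \mid X)$ is a function of $F_\beta$ for at least one $\beta \in \Theta$, then the model is correctly specified at $\beta^*$.
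\end{corollary}

The corresponding statement of \citet[Remark 3.3]{MuhlemannZiegel2025} places such a condition on $\beta^*$ itself. Here, it is enough that some parameter separates the values of the covariate, which can be checked without knowing the distribution of $Y$.

\begin{remark}\label{rem:class}
The calculation \eqref{eq:easy} is also valid for unbounded proper scoring rules, such as the logarithmic score, whenever the expected scores exist. Under Assumption \ref{assu:shift}, a uniformly optimal parameter is therefore optimal under these rules, too. Restricting attention to strictly proper rules changes nothing either, since $S + \delta S^\circ$ is strictly proper for all $\delta > 0$.
\end{remark}

The proof of Theorem \ref{thm:char} rests on the next lemma. The idea is that a forecast shifted far to the right puts its mass where the outcome is unlikely to fall. A scoring rule can use this region to make the shifted forecast choose any prescribed action, at almost no cost.

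\begin{lemma}\label{lem:decide}
Suppose that $F$ dominates $\tau_a G$ for all $a > 0$. Let $v_1,\dots,v_J$ be bounded functions such that $j \mapsto F(v_j)$ almost surely has a unique minimizer $j(F)$. Then, for every function $d:\cP \to \{1,\dots,J\}$,
\[
\E v_{j(F)}(Y) \le \E v_{d(G)}(Y).
\]
\end{lemma}

\begin{proof}
Let $c = \max_j \|v_j\|_\infty$ and $\delta > 0$. After changing $d$ at $J$ points that are not atoms of the distribution of $G$, we may assume that $d$ takes all $J$ values. By inner regularity, there are non-empty compact sets $K_j \subseteq d^{-1}(j)$ whose union $K$ satisfies $\prob(G \notin K) \le \delta$. Choose $r > 0$ such that the $K_j$ have mutual $D$-distance at least $2r$. Choose $P_1,\dots,P_n \in K$ such that each $P \in K$ has distance less than $r$ from some $P_i$, and put $j_i = d(P_i)$. Every $j$ occurs among the $j_i$, and \eqref{eq:metric} gives
\[
\min_{i:\, j_i \ne d(P)} \bar S^\circ(P_i,P) \ge \min_{i:\, j_i = d(P)} \bar S^\circ(P_i,P) + 3r^2, \quad P \in K.
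\]
Since $K$ is tight, there is an $R$ with $\|S^\circ\|_\infty P([-R,R]^c) \le r^2$ for all $P \in K$. The compactly supported functions $h_i = (2c+1)r^{-2} S^\circ(P_i,\cdot)\one_{[-R,R]}$ then satisfy
\begin{equation}\label{eq:margin}
\min_{i:\, j_i \ne d(P)} P(h_i) > \min_{i:\, j_i = d(P)} P(h_i) + 2c, \quad P \in K.
\end{equation}

Let $S^{(a)}$ be the scoring rule of Example \ref{ex:scores}(a) for
\[
w_i(y) = v_{j_i}(y) + h_i(y - a), \quad i = 1,\dots,n.
\]
We have $\tau_aG(w_i) = \tau_aG(v_{j_i}) + G(h_i)$. On $\{G \in K\}$, it follows from \eqref{eq:margin} that $\tau_aG$ selects an index $i$ with $j_i = d(G)$. As $a \to \infty$, we have $F(w_i) \to F(v_{j_i})$, so almost surely $F$ eventually selects an index with $j_i = j(F)$. Moreover, $h_i(Y-a) = 0$ eventually. Bounded convergence yields
\[
\E v_{j(F)}(Y) = \lim_{a \to \infty} \E S^{(a)}(F,Y) \le \limsup_{a\to\infty} \E S^{(a)}(\tau_aG,Y) \le \E v_{d(G)}(Y) + 2c\delta.
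\]
Since $\delta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Sufficiency follows from \eqref{eq:easy}. Let $\beta^*$ be uniformly optimal and put $F = F_{\beta^*}$. By Assumption \ref{assu:shift}, Lemma \ref{lem:decide} applies to $G = F_\beta$ for every $\beta$.

First, take $G = F$ and let $\tilde F = \cL(Y \mid F)$. Let $v_1 = \one_A$ for a Borel set $A$, and let $v_2 = \eta$ be a constant that is not an atom of $F(A)$. Choosing $d(F)$ as a minimizer of $\tilde F(v_j)$, we obtain $\E \tilde F(v_{j(F)}) \le \E \min_j \tilde F(v_j)$. Thus, almost surely, $\tilde F(A) \le \eta$ on $\{F(A) < \eta\}$ and $\tilde F(A) \ge \eta$ on $\{F(A) > \eta\}$. Letting $\eta$ run through a countable dense set gives $\tilde F(A) = F(A)$ almost surely. Applying this to half-lines with rational endpoints shows that $F$ is auto-calibrated.

Now take $G = F_\beta$ and write $\cL(Y \mid G) = g(G)$. Choose $d(G)$ as a minimizer of $g(G)(v_j)$. Auto-calibration and Lemma \ref{lem:decide} give
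\begin{equation}\label{eq:concave}
\E \min_j F(v_j) \le \E \min_j g(G)(v_j).
\end{equation}
The uniqueness condition of the lemma can be met by adding arbitrarily small constants to the $v_j$, so \eqref{eq:concave} holds for all bounded $v_1,\dots,v_J$.

Regard $F$ and $g(G)$ as random elements of the compact, convex and metrizable set of probability measures on $[-\infty,\infty]$. Every continuous concave function $\psi$ on this set is a uniform limit of functions $P \mapsto \min_j P(v_j)$ with continuous $v_j$. Hence $\E \psi(F) \le \E \psi(g(G))$ for all such $\psi$. By \citet[Theorem 2]{Strassen1965}, this inequality implies that there is a Markov kernel $T$ that maps the distribution of $g(G)$ to that of $F$ and for which $T(P,\cdot)$ has barycenter $P$. Draw $G' \eqd G$, then $F'$ from $T(g(G'),\cdot)$, and then $Y'$ from $F'$. We have $(F',Y') \eqd (F,Y)$ by auto-calibration, and $(G',Y') \eqd (G,Y)$ because $\cL(Y' \mid G') = g(G')$. By construction, $G'$ and $Y'$ are conditionally independent given $F'$. Therefore, $G$ is a garbling of $F$.
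\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:separate}]
By Theorem \ref{thm:char}, $G = \cL(Y \mid X)$ is a garbling of the auto-calibrated forecast $F_{\beta^*}$. Conditioning on $X$ and using \eqref{eq:metric} and \eqref{eq:easy}, we find that $\E D(F_{\beta^*},G)^2 = \E S^\circ(F_{\beta^*},Y) - \E S^\circ(G,Y) \le 0$.
\end{proof}

Lemma \ref{lem:decide} uses large shifts. Under a moment condition, arbitrarily small shifts already detect any failure of auto-calibration.

\begin{theorem}\label{thm:small}
Let $F$ be a forecast with $\E e^{c|Y|} + \E F(e^{c|\cdot|}) < \infty$ for some $c > 0$, and let $I \subseteq (0,\infty)$ be a non-empty open interval. Then $F$ is auto-calibrated if and only if it dominates $\tau_aF$ for all $a \in I$.
\end{theorem}

\begin{proof}
An auto-calibrated forecast dominates its shifts by \eqref{eq:easy}. For the converse, fix $a \in I$ and write $r(u) = u(Y) - F(u)$. Let $u$ be bounded and $a$-periodic, and let $w$ be bounded. Consider the scoring rule of Example \ref{ex:scores}(b) for the function $u + hw$, $h \in \R$. The expected score of $\tau_aF$ minus that of $F$ is non-negative for all $h$, and it vanishes at $h = 0$ because $\tau_aF(u) = F(u)$. Its derivative at $h=0$ must vanish, that is,
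\[
\E\big[\phi''(F(u))\, r(u)\, \big(\tau_aF(w) - F(w)\big)\big] = 0.
\]
By linearity, we may take $\phi''(z) = z^n$ for any $n \ge 0$. The finite signed measure $A \mapsto \E[F(u)^n r(u) F(A)]$ is thus invariant under the shift by $a$, and so it is zero. Hence,
\begin{equation}\label{eq:periodic}
\E[F(u)^n r(u) F(w)] = 0 \quad \text{for all $n \ge 0$ and all bounded $w$.}
\end{equation}
Take $w = 1$ and differentiate with respect to $u$ in a bounded $a$-periodic direction $u_0$. The term $n\E[F(u)^{n-1}r(u)F(u_0)]$ vanishes by \eqref{eq:periodic}, which leaves $\E[F(u)^n r(u_0)] = 0$. By polarization,
\begin{equation}\label{eq:polar}
\E[r(u_0) F(u_1)\cdots F(u_n)] = 0
\end{equation}
for all bounded, complex-valued, $a$-periodic $u_0,\dots,u_n$.

Given $(F,Y)$, let $Y_0,Y_1,\dots$ be independent with distribution $F$. Apply \eqref{eq:polar} to $u_j(y) = e^{itk_jy}$, where $t = 2\pi/a$ and $k \in \mathbb{Z}^{n+1}$. As $a$ varies in $I$, we find that the characteristic functions of
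\[
k_0Y + \sum_{j=1}^n k_jY_j \quad \text{and} \quad k_0Y_0 + \sum_{j=1}^n k_jY_j
\]
agree on an interval. They are real analytic by the moment condition, so they agree everywhere. The vectors $tk$ with $t \in \R$ and $k \in \mathbb{Z}^{n+1}$ are dense in $\R^{n+1}$, and therefore $(Y,Y_1,Y_2,\dots) \eqd (Y_0,Y_1,Y_2,\dots)$. Since $F$ is the almost sure limit of the empirical distributions of $Y_1,Y_2,\dots$, we conclude that $(Y,F) \eqd (Y_0,F)$. This is auto-calibration.
\end{proof}

\section{Correctly specified linear models}\label{sec:linear}

Theorem \ref{thm:char} compares $F_{\beta^*}$ with one competitor at a time, and this need not control the competitors jointly. For example, let $X_1,X_2$ be independent symmetric signs and $Y = X_1X_2$. Then the constant forecast $\cL(Y)$ dominates every forecast that uses only one of the two covariates. In a linear model with $X \in \R^p$, all linear combinations of the covariates compete, but still only one at a time. We now show that this can be enough.

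\begin{theorem}\label{thm:gauss}
Let $(X,Y)$ be any random vector in $\R^p \times \R$, and let $\beta^*$ be a parameter of the Gaussian linear model \eqref{eq:gauss}. The following are equivalent.
\begin{enumerate}
\item[(i)] The model is correctly specified at $\beta^*$.
\item[(ii)] The parameter $\beta^*$ is uniformly optimal.
\item[(iii)] There is a neighborhood $U$ of $\beta^*$ such that $\E S_t(F_{\beta^*},Y) \le \E S_t(F_\beta,Y)$ for all $\beta \in U$ and $t \in \R$, where $S_t$ is defined at \eqref{eq:fourier}.
\end{enumerate}
\end{theorem}

By (iii), neither distant parameters nor the scoring rules of Lemma \ref{lem:decide} are needed here. Agreement of the translation invariant kernel scores already implies that the regression function is linear and that the errors are normal and independent of $X$.

We use the following theorem of \citet{Hardy1933}. If $f:\R \to \mathbb{C}$ satisfies
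\begin{equation}\label{eq:hardy}
|f(z)| \le C e^{-z^2/(2\sigma^2)} \quad \text{and} \quad \Big|\int e^{itz} f(z) \diff z\Big| \le C e^{-\sigma^2t^2/2}
\end{equation}
for some $C,\sigma > 0$ and all $z,t \in \R$, then $f(z)$ is almost everywhere a constant multiple of $e^{-z^2/(2\sigma^2)}$.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Conditioning on $X$ shows that (i) implies (ii), and (ii) contains (iii). Assume (iii). Write $\beta^* = (a^*,b^*,\sigma_*)$ and $\varepsilon = Y - a^* - b^{*\top} X$, and let
\[
\psi(t,u) = \E e^{it\varepsilon + iu^\top X}, \quad t \in \R,\ u \in \R^p.
\]

Fix $t \ne 0$. For $\beta = (a,b^*,\sigma)$ and $\zeta = \exp(it(a - a^*) - \sigma^2t^2/2)$, we have
\[
\E S_t(F_\beta,Y) = \E|\zeta - e^{it\varepsilon}|^2 = |\zeta - \psi(t,0)|^2 + 1 - |\psi(t,0)|^2.
\]
As $(a,\sigma)$ varies near $(a^*,\sigma_*)$, the value $\zeta$ covers a complex neighborhood of $e^{-\sigma_*^2t^2/2}$. Hence (iii) forces $\psi(t,0) = e^{-\sigma_*^2t^2/2}$, and $\varepsilon$ has distribution $\mathcal{N}(0,\sigma_*^2)$.

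Next, fix $u \in \R^p$. If $|t|$ is large enough, the parameter $\beta = (a^* - \theta/t,\,b^* - u/t,\,\sigma_*)$ belongs to $U$ for all $\theta \in [0,2\pi]$, and so
\[
0 \le \E S_t(F_\beta,Y) - \E S_t(F_{\beta^*},Y) = 2e^{-\sigma_*^2t^2/2}\Big(e^{-\sigma_*^2t^2/2} - \operatorname{Re}\big(e^{i\theta}\psi(t,u)\big)\Big).
\]
Optimizing over $\theta$ gives $|\psi(t,u)| \le e^{-\sigma_*^2t^2/2}$ for large $|t|$. Since $|\psi| \le 1$, there is a $C$ with $|\psi(t,u)| \le Ce^{-\sigma_*^2t^2/2}$ for all $t$.

Let $\varphi$ be the density of $\varepsilon$ and put $f(z) = \E(e^{iu^\top X} \mid \varepsilon = z)\varphi(z)$. Then $|f| \le \varphi$, and the Fourier transform of $f$ is $\psi(\cdot,u)$. Thus $f$ satisfies \eqref{eq:hardy} and is a constant multiple of $\varphi$. It follows that $\psi(t,u) = \psi(t,0)\psi(0,u)$ for all $t$ and $u$. So $\varepsilon$ is independent of $X$, which proves (i).
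\end{proof}

We turn to general linear models,
\begin{equation}\label{eq:linear}
F(x;\beta) = \cL\big(a + b^\top x + \sigma(x;\gamma)e\big), \quad e \sim Q_\gamma, \quad \beta = (a,b,\gamma) \in \R \times \R^p \times \Gamma,
\end{equation}
where $\sigma(x;\gamma) > 0$, $Q_\gamma \in \cP$, and $\Gamma$ is any set. This covers heteroscedastic Gaussian regression as well as the semi-parametric model in which the error distribution is left unspecified.

\begin{theorem}\label{thm:light}
Let $X$ be bounded and let $\beta^* = (a^*,b^*,\gamma^*)$ be a parameter of the model \eqref{eq:linear}. Suppose that
\begin{equation}\label{eq:mgf}
\int e^{\lambda z} \diff Q_{\gamma^*}(z) < \infty \quad \text{for all } \lambda \in \R,
\end{equation}
and that $\sigma(\cdot\,;\gamma^*)$ is constant or $Q_{\gamma^*}$ has unbounded support. Then $\beta^*$ is uniformly optimal if and only if the model is correctly specified at $\beta^*$.
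\end{theorem}

The role of Hardy's theorem is now played by the following criterion for independence.

\begin{lemma}\label{lem:conv}
Let $\varepsilon$ and $\xi$ be random variables such that $M(\lambda) = \E e^{\lambda\varepsilon} < \infty$ for all $\lambda \in \R$ and $|\xi| \le B$. Suppose that for each $s \in \{1,1/2,1/3,\dots\}$ there is a random variable $U_s$, independent of $\varepsilon$, with $\varepsilon + s\xi \eqd \varepsilon + U_s$. Then $\xi$ is independent of $\varepsilon$.
\end{lemma}

\begin{proof}
For all $\lambda \in \R$, we have
\[
M(\lambda)\, \E e^{\lambda U_s} = \E e^{\lambda\varepsilon + \lambda s\xi} \le M(\lambda) e^{|\lambda| sB}.
\]
Letting $\lambda \to \pm\infty$ shows that $|U_s| \le sB$ almost surely. Near the origin, expand
\[
\frac{\E e^{\lambda\varepsilon + \mu\xi}}{M(\lambda)} = \sum_{j,k \ge 0} c_{j,k}\lambda^j\mu^k.
\]
For $\mu = \lambda s$, the left-hand side is $\E e^{\lambda U_s}$. Comparing the coefficients of $\lambda^n$ gives
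\[
\Big|\sum_{k=0}^n c_{n-k,k}\,s^k\Big| = \frac{|\E U_s^n|}{n!} \le \frac{B^n s^n}{n!}.
\]
Letting $s \to 0$, we obtain $c_{n-k,k} = 0$ for $k < n$. The series therefore does not depend on $\lambda$. Hence $\E e^{\lambda\varepsilon + \mu\xi} = M(\lambda)\,\E e^{\mu\xi}$ near the origin, which implies independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
Correct specification implies uniform optimality by conditioning on $X$. Conversely, let $\beta^*$ be uniformly optimal, and put
\[
Z = a^* + b^{*\top}X, \quad \Sigma = \sigma(X;\gamma^*), \quad \varepsilon = (Y - Z)/\Sigma.
\]
For $e \sim Q_{\gamma^*}$, the continuous map $(z,\sigma) \mapsto \cL(z + \sigma e)$ is injective if $\sigma$ is held fixed or if $Q_{\gamma^*}$ is not a point mass. Under our assumptions, location and scale can therefore be recovered measurably from any $F_\beta$ with $\gamma = \gamma^*$. By Theorem \ref{thm:char}, $F_{\beta^*}$ is auto-calibrated, so $\varepsilon$ has distribution $Q_{\gamma^*}$ and is independent of $(Z,\Sigma)$.

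Fix $u \in \R^p$ and $s > 0$. Let $\xi = u^\top X$, and choose $B$ with $|\xi| \le B$. Theorem \ref{thm:char} for $\beta = (a^*,b^* - su,\gamma^*)$ shows that $(Z - s\xi,\Sigma)$ is a garbling of $(Z,\Sigma)$. Let $(Z',\Sigma')$ be the corresponding simulated pair and put $U = Z - Z'$. Then $\varepsilon$ is independent of $(U,\Sigma,\Sigma')$, and
\begin{equation}\label{eq:resid}
(\Sigma',\,\Sigma\varepsilon + U) = (\Sigma',\,Y - Z') \eqd (\Sigma,\,\Sigma\varepsilon + s\xi).
\end{equation}

We claim that $\Sigma' = \Sigma$ almost surely. This is clear if $\Sigma$ is constant. Otherwise, after changing the signs of $\varepsilon$, $U$ and $\xi$ if necessary, $\varepsilon$ is unbounded above. Let $M$ be its moment generating function. Then $\Lambda = \log M$ is convex and $\Lambda'(\lambda) \to \infty$ as $\lambda \to \infty$. Fix $c > 0$. For large $\lambda$, we have $M(\lambda\sigma) \le M(\lambda c)$ for all $\sigma \in (0,c]$, and \eqref{eq:resid} yields
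\[
\E\big[\one\{\Sigma' \le c\} M(\lambda\Sigma) e^{\lambda U}\big] = \E\big[\one\{\Sigma \le c\} e^{\lambda\Sigma\varepsilon + \lambda s\xi}\big] \le M(\lambda c) e^{\lambda sB}.
\]
By convexity of $\Lambda$, it follows that
\[
\E\Big[\one\{\Sigma' \le c < \Sigma\} \exp\Big(\lambda\big((\Sigma - c)\Lambda'(\lambda c) + U - sB\big)\Big)\Big] \le 1.
\]
On $\{\Sigma > c\}$, the exponential tends to infinity with $\lambda$, so Fatou's lemma gives $\prob(\Sigma' \le c < \Sigma) = 0$. Hence $\Sigma \le \Sigma'$ almost surely. As both have the same distribution, the claim follows.

We can now condition on $\Sigma = \sigma$ in \eqref{eq:resid}. For almost every $\sigma$, the pair $(\sigma\varepsilon,\xi)$ satisfies the assumptions of Lemma \ref{lem:conv} under the conditional distribution, since only countably many $s$ are involved. Thus $\varepsilon$ and $\xi$ are conditionally independent given $\Sigma$. Because $\varepsilon$ is independent of $\Sigma$, it is independent of $\xi = u^\top X$. This holds for every $u$, so the joint characteristic function of $\varepsilon$ and $X$ factorizes, and \eqref{eq:correct} follows.
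\end{proof}

Lemma \ref{lem:conv} also has a consequence for point prediction, where no distribution is specified at all. For bounded covariates and light tails, a slope is optimal under all losses of the form $\rho(y-z)$ only if the residual is independent of the covariates.

\begin{corollary}\label{cor:M}
Let $X$ be bounded, let $\E e^{\lambda Y} < \infty$ for all $\lambda \in \R$, and let $b^* \in \R^p$. Then
\begin{equation}\label{eq:M}
\inf_{a} \E\rho(Y - a - b^{*\top}X) = \inf_{a,b} \E\rho(Y - a - b^\top X)
\end{equation}
holds for all bounded continuous $\rho$ if and only if $Y - b^{*\top}X$ is independent of $X$.
\end{corollary}

\begin{proof}
Put $\varepsilon = Y - b^{*\top}X$. Under independence, each expectation on the right of \eqref{eq:M} is an average of expectations on the left, which gives equality. For the converse, we use a separation argument that is familiar from the comparison of location experiments \citep{Boll1955}. The convolutions of $\cL(\varepsilon)$ with sub-probability measures form a convex, weak$^*$ compact set of measures. If $\cL(\varepsilon + su^\top X)$ were outside this set, there would be a continuous $\rho$ vanishing at infinity with $\E\rho(\varepsilon + su^\top X) < \inf_a \E\rho(\varepsilon - a)$, contradicting \eqref{eq:M}. So $\cL(\varepsilon + su^\top X)$ is the convolution of $\cL(\varepsilon)$ with a measure, necessarily of mass one. By Lemma \ref{lem:conv}, $\varepsilon$ is independent of $u^\top X$ for every $u$, and hence of $X$.
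\end{proof}

\begin{remark}
Convex losses are not enough in Corollary \ref{cor:M}. By Jensen's inequality, \eqref{eq:M} holds for all convex $\rho$ as soon as $\E(X \mid \varepsilon)$ is constant.
\end{remark}

\section{Misspecified models with a uniformly optimal parameter}\label{sec:counter}

We show that neither the tail condition nor the boundedness of the covariates can be dropped from Theorem \ref{thm:light}. Throughout this section, the error distribution $Q$ is fixed, and the model is
\begin{equation}\label{eq:fixed}
F(x;\beta) = \cL(a + b^\top x + \sigma e), \quad e \sim Q, \quad \beta = (a,b,\sigma) \in \R \times \R^p \times (0,\infty).
\end{equation}

\begin{theorem}\label{thm:heavy}
Suppose that $Q$ has a density $q$ and that, for some $C < \infty$,
\begin{equation}\label{eq:ratio}
q(y - t) \le C q(y) \quad \text{for all } y \in \R
\end{equation}
holds for all $t \in [0,1]$ or for all $t \in [-1,0]$. Then there is a random vector $(X,Y)$ with bounded $X \in \R^2$ for which the model \eqref{eq:fixed} has a uniformly optimal parameter but is not correctly specified at any parameter.
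\end{theorem}

Condition \eqref{eq:ratio} holds for the Laplace, logistic, Gumbel, exponential and Student distributions. For log-concave densities, Theorems \ref{thm:light} and \ref{thm:heavy} leave no gap.

\begin{corollary}\label{cor:logconcave}
Let $Q$ have a log-concave density. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $p$ and every $(X,Y)$ with bounded $X \in \R^p$, the model \eqref{eq:fixed} is correctly specified at each uniformly optimal parameter.
\item[(ii)] The moment generating function of $Q$ is finite on $\R$.
\end{enumerate}
\end{corollary}

Our construction exploits that a signed measure on $\R^2$ can have non-negative projections onto all lines without being non-negative itself. Each linear combination of the covariates can then be simulated from $X_1$, although the full vector cannot.

\begin{lemma}\label{lem:signed}
Let $\mu \in \cP$, and let $K_z$, $z \in \R$, be a kernel of signed measures on $\R^2$ whose total variation is $\mu$-integrable. Suppose that the first marginal of $K_z$ is the point mass at $z$, that the image of $K_z$ under $x \mapsto b^\top x$ is non-negative for all $b \in \R^2$, and that
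\begin{equation}\label{eq:joint}
\int K_z \otimes \tau_zQ \diff\mu(z)
\end{equation}
is a non-negative measure. If $(X,Y)$ has distribution \eqref{eq:joint}, then $\beta^* = (0,(1,0)^\top,1)$ is uniformly optimal in the model \eqref{eq:fixed}.
\end{lemma}

\begin{proof}
Let $K_z^b$ be the image of $K_z$ under $x \mapsto b^\top x$. It is a probability measure, and $(b^\top X,Y)$ has distribution $\int K_z^b \otimes \tau_zQ \diff\mu(z)$. For $b = (1,0)^\top$, this shows that $X_1 \sim \mu$ and that $F_{\beta^*} = \tau_{X_1}Q$ is auto-calibrated. For general $b$, drawing from $K_{X_1}^b$ shows that $b^\top X$ is a garbling of $X_1$. Since $X_1$ and $F_{\beta^*}$ determine each other, every $F_\beta$ is a garbling of $F_{\beta^*}$, and Theorem \ref{thm:char} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
By reflection, we may assume that \eqref{eq:ratio} holds for $t \in [0,1]$. Let $k \ge 0$ be a smooth non-zero function with support in $[-1,1]$, and put $c = \|k\|_\infty + \|k'\|_\infty + \|k''\|_\infty$. Let $\mu$ be uniform on $[0,2]$. For $\delta > 0$, define $K_z$ by
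\[
K_z(w) = \frac14\int_{-2}^2 w(z,v) \diff v + \delta\,\one\{z \ge 1\}\int_0^1\!\int_{-1}^1 w(z - t,v)(1-t)k''(v) \diff v \diff t
\]
for bounded $w:\R^2 \to \R$. Since $\int k'' = 0$, the first marginal of $K_z$ is the point mass at $z$.

We check that the projections are non-negative if $\delta \le 1/(4c)$. It suffices to show that $I \ge -cJ$ for all $b \in \R^2$ and all smooth $\chi \ge 0$, where
\[
I = \int_0^1\!\int_{-1}^1 \chi(b_2v - b_1t)(1-t)k''(v) \diff v \diff t, \qquad J = \int_{-2}^2 \chi(b_2v) \diff v.
\]
If $b_2 = 0$, then $I = 0$. If $b_2 \ne 0$ and $|b_1| \le |b_2|$, then $v - b_1t/b_2$ stays in $[-2,2]$, so $|I| \le \|k''\|_\infty J$. If $0 < |b_2| < |b_1|$, put $\theta = b_2/b_1$. Integrating by parts twice in $v$, applying Taylor's formula in $t$, and integrating by parts once more, we obtain
\begin{align*}
I &= b_2^2\int_{-1}^1\!\int_0^1 \chi''(b_2v - b_1t)(1-t) \diff t\; k(v) \diff v\\
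&= \theta^2\int_{-1}^1 \big(\chi(b_2v - b_1) - \chi(b_2v) + b_1\chi'(b_2v)\big)k(v) \diff v\\
&\ge -\int_{-1}^1 \chi(b_2v)\big(\theta^2k(v) + \theta k'(v)\big) \diff v \ \ge\ -cJ.
\end{align*}

The measure \eqref{eq:joint} is concentrated on $[0,2] \times [-2,2] \times \R$, where it has the density
\begin{equation}\label{eq:density}
\frac18 q(y - x_1) + \frac{\delta}{2} k''(x_2)\int_0^1 \one\{1 \le x_1 + t \le 2\}(1-t)\,q(y - x_1 - t) \diff t.
\end{equation}
By \eqref{eq:ratio}, this is at least $q(y - x_1)/16$ for small $\delta$. Lemma \ref{lem:signed} now shows that $\beta^* = (0,(1,0)^\top,1)$ is uniformly optimal.

For $x_1 \in (0,2)$, the integral in \eqref{eq:density} is a positive multiple of the density of $x_1 + e + W$, where $W > 0$ is independent of $e \sim Q$. This random variable does not have the same distribution as $x_1 + e$. Hence $\cL(Y \mid X) \ne \tau_{X_1}Q$ on the event $\{0 < X_1 < 2,\ k''(X_2) \ne 0\}$, which has positive probability. So the model is not correctly specified at $\beta^*$, and by Corollary \ref{cor:separate} it is not correctly specified at any other parameter.
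\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logconcave}]
Theorem \ref{thm:light} shows that (ii) implies (i). Suppose that the moment generating function is infinite at some $\lambda$, say $\lambda > 0$. Then the convex function $-\log q$ is finite on a right half-line and none of its slopes exceeds $\lambda$. Thus $q(y-t) \le e^{\lambda t}q(y)$ for all $y \in \R$ and $t \ge 0$, and Theorem \ref{thm:heavy} shows that (i) fails. The case $\lambda < 0$ is symmetric.
\end{proof}

Finally, Theorem \ref{thm:gauss} allows unbounded covariates, but this does not carry over to all light-tailed errors.

\begin{example}
Let $q(y)$ be proportional to $\exp(-|y| - y^2)$. This density is log-concave and satisfies \eqref{eq:mgf}. Its Fourier transform is the convolution of $1/(1+t^2)$ with a Gaussian function. It is therefore bounded below by a multiple of $1/(1+t^2)$, and all its derivatives are bounded. Let $h$ be a smooth non-zero function with support in $[-1,1]$ and $\int h = 0$. Dividing Fourier transforms shows that $h = \omega * q$ for a real Schwartz function $\omega$.

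Let $\mu$ be the standard Cauchy distribution with density $g$, and define
\[
K_z(w) = \int w(z,v)g(v) \diff v + \delta\,\frac{\omega(z)}{g(z)}\iint w(x_1,x_2)h(x_1)h(x_2) \diff x_1 \diff x_2.
\]
The first marginal is the point mass at $z$. Let $b$ be a unit vector with $b_2 \ne 0$. The projection of the first term is a Cauchy distribution with center $b_1z$ and scale $|b_2|$, so its density on $[-2,2]$ is at least a constant times $|b_2|/(1+z^2)$. The projection of $h(x_1)h(x_2)$ has a density supported in $[-2,2]$ that is smooth jointly in $b$ and its argument and vanishes for $b_2 = 0$. Its absolute value is thus at most a constant times $|b_2|$. Since $(1+z^2)\omega(z)/g(z)$ is bounded, all projections of $K_z$ are non-negative for small $\delta > 0$. The measure \eqref{eq:joint} has the density
\[
g(x_1)g(x_2)q(y - x_1) + \delta h(x_1)h(x_2)h(y),
\]
which is positive for small $\delta$. By Lemma \ref{lem:signed}, the forecast $\tau_{X_1}Q$ is uniformly optimal. It differs from $\cL(Y \mid X)$ whenever $h(X_1)h(X_2) \ne 0$.
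\end{example}

\section{Discussion}\label{sec:discussion}

In a distributional model with an intercept, the choice of the scoring rule is irrelevant exactly when one forecast is auto-calibrated and at least as informative as each of its competitors. Whether this amounts to correct specification depends on the model. It always does in the homoscedastic Gaussian linear model. For homoscedastic linear models with bounded covariates and log-concave errors, it is guaranteed precisely when both tails of the error distribution are lighter than exponential.

Our hypothesis is stronger than that of \citet{MuhlemannZiegel2025}, since it involves scoring rules for many functionals and not only the consistent losses for one. Accordingly, we make no claim that a model for the mean alone is correct when all Bregman losses agree. We have also not classified the error distributions that are not log-concave, nor those for which the equivalence holds with arbitrary covariates.

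All results are exact statements at the population level. Theorem \ref{thm:gauss} implies that, in a misspecified Gaussian linear model, every parameter is beaten under some score $S_t$ by an arbitrarily close parameter. It gives no lower bound on the improvement. Such a bound would be needed to turn the disagreement between scoring rules into a measure of the severity of misspecification, and we leave it as an open problem.

\end{document}
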